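# Deep ReLU Collegial Ensembles Enter the Kernel Regime at a Sharp Multiplicity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A collegial ensemble is a scaled sum of $m$ networks with a common architecture, trained jointly. Littwin et al. proposed designing such ensembles through the variance of their Neural Tangent Kernel (NTK). For ReLU members of width $n$ and depth $L$, a small variance takes about $(1+5/n)^L$ members. We determine how many members the kernel regime actually needs.

We consider bias-free fully connected members with standard Gaussian weights in the NTK parameterization, gradient flow on the squared loss, and pairwise non-parallel unit inputs. When $L/n$ is large compared with the logarithm of the problem size, there is a sharp threshold at $\log m=Lh_n$, where $h_n$ is an explicit entropy. Above it, independently initialized members keep the kernel close to its mean for all time, and the data are fitted. Below it, the kernel collapses and training stalls, however the members' initializations are coupled. The exponent $h_n$ is smaller than $\log(1+5/n)$ at every width, and their ratio tends to $1/2$ as $n\to\infty$. For wide members in this regime, the variance requirement can therefore be lowered to its square root, to leading exponential order, and no further. The main tool is a bound on ReLU gradients under adversarial weight perturbations that holds at every width and depth.

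## 1 Introduction

Under gradient flow, the outputs of a network $\mathcal F$ move according to its NTK, $\mathcal K(x,x')=\langle\nabla_\theta\mathcal F(x),\nabla_\theta\mathcal F(x')\rangle$. At large width this kernel is nearly deterministic and nearly constant, so training reduces to kernel regression [1]. Littwin et al. [2] observed that many narrow networks trained as one model, a *collegial ensemble*, can behave in the same way.

Their analysis of training keeps the depth fixed. Depth enters their design rules through the variance of the ensemble kernel at initialization,

$$\operatorname{Var}(\mathcal K^e)\sim\frac{e^{\alpha L/n}-1}{m},$$

where $\alpha\approx5$ for fully connected ReLU members [3]. They hypothesize that this variance measures the distance from wide-network behaviour.

We ask how far below $e^{5L/n}$ the multiplicity $m$ can be taken. The kernel of a deep member is roughly log-normal, so its variance comes from much rarer initializations than its mean does. This suggests that a much smaller ensemble may suffice. To prove this for training, one must control exponentially many members as their weights move, including members with nearly dead layers, whose gates are very sensitive to perturbation.

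**Proposition 1 (Informal).** *In the setting of Sec. 2, suppose that $L/n$ is much larger than the logarithm of the problem size. There are explicit numbers $h_n$, with $nh_n\to5/2$, such that for each fixed $\epsilon>0$:*

- *an ensemble of independent members trains in the kernel regime if $\log m\ge(1+\epsilon)Lh_n$;*
- *it makes no progress for a time exponential in $L/n$ if $\log m\le(1-\epsilon)Lh_n$.*

For deep members, then, the quantity to compare with depth is $n\log m$. We prove the following.

1. **Sufficiency.** Above the threshold, the ensemble follows its mean kernel for all time (Theorem 1). This includes ensembles whose kernel variance is exponentially large in $L/n$.
2. **Necessity.** Below the threshold, training stalls under every joint initialization with standard Gaussian marginals (Theorem 2).
3. **The phase below the threshold.** For independent members and a single input, with $m$ large enough that many members are alive, the rescaled kernel has a stable limit law. No deterministic rescaling makes it concentrate. We also find the exact exponent of the stalling time in this case (Theorem 3).

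Sec. 2 gives the model and the positive result, and Sec. 3 gives the lower bounds. Sec. 4 discusses earlier work. All proofs are in the appendix.

## 2 Deep Collegial Ensembles

A member has $L$ hidden layers of width $n$. For a unit input $x\in\mathbb R^d$ and $\phi(z)=\max(z,0)$, it computes

$$u^0=x,\qquad z^l=W^lu^{l-1},\qquad u^l=\sqrt{2/n}\,\phi(z^l),\qquad \mathcal F(x,\theta)=W^{L+1}u^L .$$

The vector $\theta\in\mathbb R^P$ collects all the weights and is initialized as a standard Gaussian. Note that $P\ge nL+1$. This is the parameterization of [2], with the input scaling absorbed into $x$. The ensemble and its mean kernel are

$$\mathcal F^e(x,\Theta)=\frac1{\sqrt m}\sum_{j=1}^m\mathcal F(x,\theta_j),\qquad \bar{\mathcal K}(x,x')=\mathbb E\,\mathcal K(x,x').$$

The data are unit vectors $X=(x_1,\dots,x_N)$ with labels $y\in\mathbb R^N$. We assume $\delta=1-\max_{a\ne b}|\langle x_a,x_b\rangle|>0$, and set $\delta=1$ if $N=1$. Kernels without arguments denote $N\times N$ matrices. The aspect ratio and the problem size are

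$$\tau=L/n,\qquad S=PN(1+\|y\|)/\delta .$$

The size $S$ does not involve $m$.

**Gradient flow.** Write $r_a(t)=\mathcal F^e(x_a,\Theta_t)-y_a$, and let $\partial$ be the Clarke subdifferential in the weights. A *gradient flow* is any locally absolutely continuous curve that satisfies, for almost every $t\ge0$,

$$\dot\theta_j=-\frac1{\sqrt m}\sum_{a=1}^N r_a(t)\,g_{j,a}(t),\qquad g_{j,a}(t)\in\partial\mathcal F(x_a,\theta_j(t)).$$

This includes every Clarke subgradient flow of $\frac12\|r\|^2$. We do not assume uniqueness. Put $\mathcal K^e_t(x_a,x_b)=\frac1m\sum_j\langle g_{j,a}(t),g_{j,b}(t)\rangle$.

If $f$ is locally Lipschitz and semialgebraic and $\theta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}f(\theta(t))=\langle g,\dot\theta\rangle$ for all $g\in\partial f(\theta(t))$ [4, Theorem 5.8]. Hence

$$\dot r=-\mathcal K^e_t\,r\quad\text{for almost every }t. \tag{1}$$

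**The threshold.** At initialization, each layer multiplies $\|u^l\|^2$ by an independent copy of

$$Z=\tfrac2n\|\phi(g)\|^2,\qquad g\sim\mathcal N(0,I_n).$$

We have $\mathbb EZ=1$ and $\mathbb EZ^2=1+5/n$. For $s>0$ define

$$\Lambda(s)=\log\mathbb EZ^s,\qquad h_n=\Lambda'(1)=\mathbb E[Z\log Z],\qquad m_c=e^{Lh_n}.$$

We measure the distance from the threshold by

$$\Delta=|\log(m/m_c)|,\qquad \eta=\exp\big(-\min\{\Delta,\ \Delta^2/\tau\}\big).$$

Both sides of the threshold rest on one estimate. For a fixed unit input, let

$$\omega_\varepsilon(\theta)=\sup\big\{\|g-\nabla\mathcal F(\theta)\|:\ g\in\partial\mathcal F(\theta'),\ \|\theta'-\theta\|_\infty<\varepsilon\big\}.$$

**Lemma 1 (Gradient stability at every width).** *For each $s_0\in(0,\frac12]$ there is a constant $C$ such that, for all $n,L,d\ge1$, all $s\in[s_0,2]$ and all $0<\varepsilon\le\varepsilon_0:=P^{-C}$,*

$$\mathbb E\|\nabla\mathcal F\|^{2s}\le P^Ce^{L\Lambda(s)},\qquad \mathbb E\,\omega_\varepsilon^{2s}\le P^C\varepsilon^{\min(1,2s)}e^{L\Lambda(s)}.$$

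The supremum is inside the expectation, so the perturbation may depend on the weights. At $s=1$ the bound is $\mathbb E\,\omega_\varepsilon^2\le P^C\varepsilon$, with no factor exponential in depth. Bounding each layer by its operator norm would instead lose $e^{\Theta(L)}$, which would hide a threshold of size $e^{\Theta(L/n)}$.

**Theorem 1 (Kernel regime above the threshold).** *There are universal constants $c,C>0$ with the following property. Let the members be independent, let $m\ge m_c$, and fix a unit test input $x_0$. Put $\mathcal E=S^C\eta^c$ and $\lambda=\lambda_{\min}(\bar{\mathcal K})$. Then $\lambda\ge S^{-C}$. With probability at least $1-\mathcal E$, every gradient flow converges and satisfies, for all $t\ge0$,*

$$\|\mathcal K^e_t-\bar{\mathcal K}\|\le\mathcal E,\qquad \|r(t)\|\le e^{-\lambda t/2}\|r(0)\|,$$

*and its final prediction satisfies*

$$\big|\mathcal F^e(x_0,\Theta_\infty)-\mathcal F^e(x_0,\Theta_0)+\bar{\mathcal K}(x_0,X)\bar{\mathcal K}^{-1}r(0)\big|\le\mathcal E\,\|r(0)\|.$$

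**Comparison with the variance.** The output layer gives $\mathcal K(x,x)\ge\|u^L\|^2$. Together with Lemma 1 at $s=1$ and $s=2$, this yields

$$\frac{(1+5/n)^L-P^{C}}m\le\operatorname{Var}\mathcal K^e_0(x,x)\le\frac{P^C(1+5/n)^L}m .$$

Strict convexity of $\Lambda$ gives $h_n<\Lambda(2)=\log(1+5/n)$, and the ratio tends to $1/2$ by Lemma 2 in the appendix. Suppose that $\tau/\log S\to\infty$ and that $(\log m)/L$ lies a fixed fraction of the way between these two exponents. Then the variance is $e^{\Omega(\tau)}$, while the error in Theorem 1 is $e^{-\Omega(\tau)}$.

## 3 Undersized Ensembles

One might hope to lower the threshold by correlating the members, for instance through antithetic or stratified initialization. The next theorem excludes this, even for couplings that depend on the data.

**Theorem 2 (Stalling below the threshold).** *There are universal constants $c,C>0$ with the following property. Let $m\le m_c$, and let $(\theta_1,\dots,\theta_m)$ have any joint law under which each $\theta_j$ is standard Gaussian. With probability at least $1-S^C\eta^c$, every gradient flow satisfies*

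$$\|\mathcal K^e_t\|\le\eta^c\quad\text{and}\quad\|r(t)-r(0)\|\le\eta^c\qquad\text{whenever } t\,\|r(0)\|\le\eta^{-c}.$$

By contrast, the diagonal entries of $\bar{\mathcal K}$ are at least $1$. For independent members $\mathbb E\|r(0)\|^2=N+\|y\|^2$, so the factor $\|r(0)\|$ is typically polynomial in $S$.

Both theorems have error at most $1/S$ once $\Delta\ge C'(\sqrt{\tau\log S}+\log S)$, for a universal $C'$. The transition therefore occurs at

$$\log m=Lh_n+O\big(\sqrt{\tau\log S}+\log S\big).$$

Since $Lh_n$ has order $\tau$, this gives Proposition 1.

One might also try to undo the collapse by replacing $1/\sqrt m$ with a larger factor. To examine this, define for $0<s\le1$

$$\gamma(s)=s\Lambda'(s)-\Lambda(s),\qquad \beta(s)=\gamma(s)-\Lambda'(s).$$

As $s$ goes from $0$ to $1$, $\gamma(s)$ increases from $-\log(1-2^{-n})$ to $h_n$. A member has no dead layer at a given input with probability $(1-2^{-n})^L$. Thus $m=e^{L\gamma(s)}$ runs from ensembles with one live member on average up to $m_c$.

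**Theorem 3 (The phase below the threshold).** *Fix $s\in(0,1)$. Consider ensembles of independent members with $\tau/\log P\to\infty$ and $\log m=L\gamma(s)+o(\tau)$, and a single unit input $x$. The width may be fixed or may grow.*

*(a) There are deterministic numbers $A=\exp(-L\beta(s)+o(\tau))$ such that $\mathcal K^e_0(x,x)/A$ converges in distribution to the positive stable law with Laplace transform $z\mapsto e^{-z^s}$.*

*(b) Train on $x$ with a fixed label $y\ne0$, and let $T$ be the first time at which $|r(t)|=|r(0)|/2$. Then, uniformly over gradient flows,*

$$\log T=\tfrac12L\beta(s)+o_p(\tau).$$

Rescaling the output multiplies the kernel by a constant. By part (a), no deterministic rescaling makes it concentrate at a positive value. When also $n\to\infty$, part (b) says that $m=m_c^{\,s^2+o(1)}$ members need time $T=m_c^{\,(1-s)^2/2+o_p(1)}$. The exponent of the stalling time vanishes as $m$ approaches the threshold.

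## 4 Related Work

Littwin et al. [2] introduced collegial ensembles, their mean kernel and the variance criterion. Their $O_p(1/(mn))$ bound on kernel drift concerns analytic activations at fixed depth, so our results do not contradict it. Liu, Zhu and Belkin [5] explain the near-linearity of wide networks by viewing them as assemblies of weak models.

Hanin and Nica [3] proved that the NTK variance grows exponentially in $L/n$. Seleznova and Kutyniok [6] obtained exact limits, and Matveev et al. [7] study convolutional networks. Kogler, Schwarz and Kittle [8] prove limit theorems for activation norms of deep Leaky ReLU networks at fixed width. These works do not give a multiplicity threshold for training ensembles.

The closest lower bounds are those of Shamir [9] and of Hu, Xiao and Pennington [10], who prove exponential stalling for a single deep narrow *linear* network. The closest analogue of Lemma 1 is the perturbation analysis of Allen-Zhu, Li and Song [11], which needs width polynomially large in depth. We know of no earlier version for arbitrary widths with only polynomial loss.

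For scalar sums of random exponentials, the gap between the law of large numbers and the second moment condition is classical, as are stable limits below the threshold. See Derrida's random energy model [12] and Ben Arous, Bogachev and Molchanov [13]. The quantity $\mathbb E[Z\log Z]$ and the fractional moment method appear in the work of Kahane and Peyrière [14]. Our contribution is to show that this threshold governs the joint nonlinear training of ReLU ensembles.

We also borrow several techniques. The sign symmetry of gates is from Hanin and Nica [15]. Lemma 3 is a local, averaged form of Warren's counting argument [16], similar in spirit to the counts of Hanin and Rolnick in input space [17]. The continuation argument in Theorem 1 is standard in lazy training [18]. The use of Hermite expansions and Hadamard powers for the least eigenvalue follows [19], and the homogeneity argument in Theorem 3(b) follows Lyu and Li [20].

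## 5 Conclusion

For bias-free Gaussian ReLU members with $L/n\gg\log S$, multiplicity compensates for insufficient width once $\log m$ exceeds $Lh_n$, and no coupling of the members lowers this exponent. The variance criterion overestimates the exponent at every width, by a factor tending to two.

Our bounds lose polynomial factors in $S$. They therefore do not rank ensembles with $L/n=O(1)$, which is where the optimal widths of [2] lie. Extensions to residual blocks and to discrete steps remain open.

# Appendix

Constants $c,C$ may change from line to line and never depend on $n,L,d,m$. Since $S\ge P\ge2$, constant factors can be absorbed into $P^C$ or $S^C$.

## A Preliminaries

### A.1 Moments of one layer

**Lemma 2.** *Fix $s_0>0$. On $[s_0,2]$ we have $|\Lambda|\le C$ and $0<\Lambda''\le C/n$. For fixed $s\in(0,2)$, as $n\to\infty$,*

$$n\Lambda(s)\to\tfrac52s(s-1),\qquad n\Lambda'(s)\to\tfrac52(2s-1).$$

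*For fixed $0<s'<s\le1$, each of $\gamma(s)$, $\gamma(s)-\gamma(s')$ and $\beta(s')$ lies in $[c/n,C/n]$ for all $n$, with constants depending on $s,s'$.*

*Proof.* The variable $Z$ is an average of $n$ i.i.d. variables with mean $1$, variance $5$ and finite moments. Hence $\mathbb E(Z-1)^2=5/n$ and $\mathbb E(Z-1)^4\le C/n^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge\frac12)\ge\frac1{24}$, so $\frac1{96}\le\mathbb EZ^s\le6$.

The number $\Lambda''(s)$ is the variance of $\log Z$ under the law tilted by $Z^s$. It is positive and at most $96\,\mathbb E[Z^s\log^2Z]$. This is at most $C/n$, because $z^s\log^2z\le C((z-1)^2+(z-1)^4)$ for $z\ge0$.

For all $z\ge0$,

$$z^s=1+s(z-1)+\tfrac12s(s-1)(z-1)^2+O(|z-1|^3).$$

Taking expectations gives the first limit, and convexity gives the second. It follows that $n\gamma(s)\to\frac52s^2$ and $n\beta(s)\to\frac52(1-s)^2$.

For the last claim it remains to check positivity at each fixed $n$. This follows from $\gamma(0+)>0$, $\gamma'=s\Lambda''$, $\beta(1)=0$ and $\beta'=(s-1)\Lambda''$. ∎

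### A.2 Sign patterns in a random box

**Lemma 3.** *Let $p_1,\dots,p_M$ be nonzero real polynomials on $\mathbb R^P$ whose degrees sum to at most $q$, where $q\ge1$. A cell is the set on which all the $p_i$ have prescribed strict signs. Let $\nu(\theta)$ count the cells that meet $\theta+[-\varepsilon,\varepsilon]^P$. For every axis-parallel cube $Q$ of side $\ell$,*

$$\ell^{-P}\int_Q\nu(\theta)\,d\theta\le\Big(1+\frac{2\varepsilon(q+1)}\ell\Big)^P.$$

*Proof.* Let $p=\prod_ip_i$. On $\{p\ne0\}$ put $f=\log|p|+\langle\alpha,\cdot\rangle$, with $\alpha\in\mathbb R^P$ to be chosen. For $J\subset[P]$, write points as $(u,v)\in\mathbb R^{J^c}\times\mathbb R^J$ and set

$$V_J(u)=\{v:\ p(u,v)\ne0,\ \partial_if(u,v)=0\text{ for all }i\in J\}.$$

By the theorems of Sard and Fubini, we can choose $\alpha$ so that, for every $J\neq\emptyset$ and almost every $u$, the vector $-\alpha_J$ is a regular value of $v\mapsto\nabla_v\log|p(u,v)|$. The points of $V_J(u)$ are then nondegenerate solutions of the $|J|$ equations $\partial_ip+\alpha_ip=0$, each of degree at most $q$. Bézout's theorem gives $|V_J(u)|\le q^{|J|}$. This bound is trivial for $J=\emptyset$.

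For $\sigma\in\{\pm1\}^{J^c}$, let $V_{J,\sigma}(u)$ consist of the points of $V_J(u)$ at which $\sigma_i\partial_if>0$ for all $i\notin J$. These sets are disjoint for different $\sigma$.

Take a cell that meets the box around $\theta$. Maximize $|p|e^{\langle\alpha,\cdot\rangle}$ over the compact part of the box where the cell's inequalities hold weakly. The maximum is positive, so a maximizer $\theta^*$ lies in the cell and is a local maximum of $f$ on the box.

Let $J=\{i:\partial_if(\theta^*)=0\}$. For $i\notin J$, local maximality forces $\theta_i^*=\theta_i+\varepsilon\sigma_i$, where $\sigma_i=\operatorname{sign}\partial_if(\theta^*)$. Different cells have different maximizers, so

$$\nu(\theta)\le\sum_J\sum_\sigma\ \sum_{v\in V_{J,\sigma}(\theta_{J^c}+\varepsilon\sigma)}\mathbf 1\{\|v-\theta_J\|_\infty\le\varepsilon\}.$$

Integrating each indicator over $\theta_J$ gives at most $(2\varepsilon)^{|J|}$. Now substitute $u=\theta_{J^c}+\varepsilon\sigma$. For every $\sigma$, the point $u$ lies in the same cube of side $\ell+2\varepsilon$. Moreover $\sum_\sigma|V_{J,\sigma}(u)|\le q^{|J|}$ for almost every $u$. Therefore

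$$\int_Q\nu\le\sum_J(2\varepsilon q)^{|J|}(\ell+2\varepsilon)^{P-|J|}=(\ell+2\varepsilon+2\varepsilon q)^P.\qquad∎$$

The bound tends to exactly $1$ as $\varepsilon\to0$, which lets us apply it to $\nu-1$.

### A.3 Gates

Fix a unit input $x$. A *pattern* $D=(D_1,\dots,D_L)$ is a list of $n\times n$ diagonal $0/1$ matrices. It is *live* if every $D_l\ne0$. Define

$$F_D=(2/n)^{L/2}W^{L+1}D_LW^L\cdots D_1W^1x,\qquad z_D^l=(2/n)^{(l-1)/2}W^lD_{l-1}\cdots D_1W^1x .$$

These polynomials are affine in each individual weight, and so are harmonic in $\theta$. If $D$ is not live, then $F_D=0$. If $D$ is live, the $nL$ coordinates of $z_D^1,\dots,z_D^L$ are nonzero polynomials.

For live $D$, let $\Omega_D$ be the cell of these polynomials on which $z^l_{D,i}$ is positive when $(D_l)_{ii}=1$ and negative otherwise. On $\Omega_D$ we have $\mathcal F=F_D$. On the open *dead region*, where some $z^l$ has only negative entries, $\mathcal F=0$. These regions are disjoint and their union has full measure. We call their points *regular*. The set $\partial\mathcal F(\theta)$ is the convex hull of limits of gradients at regular points tending to $\theta$ [21, Theorem 2.5.1].

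Given diagonal sign matrices $\Sigma_1,\dots,\Sigma_L$, with $\Sigma_0=I$ and $\Sigma_{L+1}=1$, consider the *flip* $W^l\mapsto\Sigma_lW^l\Sigma_{l-1}$. It only changes signs of coordinates, so it preserves the Gaussian measure and maps boxes to boxes. It fixes $F_D$ and sends $z^l_D$ to $\Sigma_lz_D^l$.

For live $D$, the $2^{nL}$ flips therefore send $\Omega_D$ to the $2^{nL}$ different cells of $z_D$. In particular, every flip-invariant $f\ge0$ satisfies

$$\mathbb E[\mathbf 1_{\Omega_D}f]=2^{-nL}\,\mathbb Ef. \tag{2}$$

## B Proof of Lemma 1

**Step 1: a slowly varying majorant.** For $I\subset[P]$, let $\partial_I$ be the mixed derivative in the coordinates of $I$. For $\rho\in(0,\frac12]$, to be chosen below, put $\ell=\rho/P$ and

$$w_D(\theta)=\sum_{I\ne\emptyset}\rho^{|I|-1}|\partial_IF_D(\theta)|.$$

This function is flip-invariant and satisfies $\|\nabla F_D\|\le w_D$. Only sets with $|I|\le L+1\le P$ contribute. Each term is homogeneous of degree at most $L$, so $w_D(a\theta)\le a^Lw_D(\theta)$ for $a\ge1$.

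Taylor's formula reads $\partial_IF_D(\theta+v)=\sum_{I'\supset I}\partial_{I'}F_D(\theta)\prod_{i\in I'\setminus I}v_i$. For $\|v\|_\infty\le\ell$ it gives

$$w_D(\theta+v)\le(1+\ell/\rho)^{L+1}w_D(\theta)\le e\,w_D(\theta), \tag{3}$$

$$\|\nabla F_D(\theta+v)-\nabla F_D(\theta)\|\le\sum_{|I|\ge2}|I|\,\|v\|_\infty^{|I|-1}|\partial_IF_D(\theta)|\le\frac{\|v\|_\infty}\ell\,w_D(\theta). \tag{4}$$

**Step 2: moments of the majorant.** In this step, take $D$ uniform over all patterns and independent of $\theta$. The derivative $\partial_IF_D$ vanishes if $I$ contains two weights of one matrix. Otherwise it is obtained from $F_D$ by replacing $|I|$ weight matrices with matrix units.

Evaluate this product starting from the input. An unchanged hidden layer multiplies the squared norm by an independent copy of $Z$. A replaced hidden layer multiplies it by at most $2$. The output layer contributes a factor at most $3$ to the moment of order $2s$. Since $|\Lambda|\le C$, there is $C_1\ge1$ such that

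$$\mathbb E|\partial_IF_D|^{2s}\le C_1^{|I|}e^{L\Lambda(s)}.$$

Choose $\rho=(C_1P)^{-1/(2s_0)}$ and put $b=\min(1,2s)$, so that $C_1P\rho^b\le1$. The functional $Y\mapsto(\mathbb E|Y|^{2s})^{b/(2s)}$ is subadditive. Hence

$$\big(e^{-L\Lambda(s)}\mathbb Ew_D^{2s}\big)^{b/(2s)}\le\rho^{-b}\big((1+C_1\rho^b)^P-1\big)\le2C_1P.$$

Writing out the average over $D$, we have shown

$$2^{-nL}\sum_{D\text{ live}}\mathbb E\,w_D^{2s}\le P^Ce^{L\Lambda(s)}. \tag{5}$$

Together with (2), this proves the first inequality of the lemma.

**Step 3: changes of pattern.** Let $\varepsilon\le\ell/(2P^3)$, which holds whenever $\varepsilon\le P^{-C}$ with $C$ large. Let $B(\theta)$ be the open box of radius $\varepsilon$ around $\theta$. Call a live $D$ *cut* if $B(\theta)$ meets $\Omega_D$ but is not contained in it.

Compare a regular $\theta$ with a regular $\theta'\in B(\theta)$. If both lie in one $\Omega_D$, then (4) applies. If both are in the dead region, both gradients vanish. In the remaining case, each gradient is either zero or the gradient of $F_D$ for a cut $D$, and (3) bounds its norm by $e\,w_D(\theta)$. Passing to limits and convex hulls gives

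$$\omega_\varepsilon^{2s}\le(\varepsilon/\ell)^{2s}\sum_{D\text{ live}}\mathbf 1_{\Omega_D}w_D^{2s}+(2e)^4\sum_{D\text{ live}}\mathbf 1\{D\text{ cut}\}\,w_D^{2s}. \tag{6}$$

By (2) and (5), the first term has expectation at most $P^C\varepsilon^{2s}e^{L\Lambda(s)}$.

For the second term, fix a live $D$. Let $\nu_D$ be the count in Lemma 3 for the coordinates of $z_D$. We claim that at most $2(\nu_D(\theta)-1)$ cells meet $B(\theta)$ without containing it. This is clear if $\nu_D\ge2$. If $\nu_D=1$, none of the polynomials changes sign on $B(\theta)$. They are nonzero and harmonic, so by the strong maximum principle none vanishes there, and the box lies in one cell.

Averaging over the flips now yields

$$\mathbb E\big[\mathbf 1\{D\text{ cut}\}w_D^{2s}\big]\le2^{1-nL}\,\mathbb E\big[(\nu_D-1)w_D^{2s}\big]. \tag{7}$$

**Step 4: integration.** The degrees of the coordinates of $z_D$ sum to $nL(L+1)/2\le P^2-1$. By Lemma 3, the average of the nonnegative function $\nu_D-1$ over any cube of side $\ell$ is at most

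$$(1+2\varepsilon P^2/\ell)^P-1\le4\varepsilon P^3/\ell .$$

Tile $\mathbb R^P$ by such cubes, and let $\mu$ be the Gaussian density. For $\theta,\theta'$ in one cube, (3) gives

$$\mu(\theta')w_D(\theta')^{2s}\le e^{4+\ell\|\theta\|_1}\mu(\theta)w_D(\theta)^{2s}.$$

Summing over the cubes,

$$\mathbb E\big[(\nu_D-1)w_D^{2s}\big]\le\frac{4e^4\varepsilon P^3}\ell\,\mathbb E\big[e^{\ell\|\theta\|_1}w_D^{2s}\big].$$

Use $\|\theta\|_1\le(P+\|\theta\|^2)/2$ and rescale $\theta$ by $(1-\ell)^{-1/2}$. Since $\ell\le1/(2P)$,

$$\mathbb E\big[e^{\ell\|\theta\|_1}w_D^{2s}\big]\le e^{\ell P/2}(1-\ell)^{-P/2-sL}\,\mathbb Ew_D^{2s}\le C\,\mathbb Ew_D^{2s}.$$

With (7) and (5), the second term of (6) has expectation at most $P^C\varepsilon e^{L\Lambda(s)}$. ∎

We record one consequence. Let $G_a(\theta)$ be the supremum of $\|g\|$ over $g\in\partial\mathcal F(x_a,\theta')$ and $\|\theta'-\theta\|_\infty<\varepsilon_0$. Then $G_a\le\|\nabla\mathcal F\|+\omega_{\varepsilon_0}$, so

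$$\mathbb EG_a^{2s}\le P^Ce^{L\Lambda(s)},\qquad s\in[s_0,2]. \tag{8}$$

## C Proofs of Theorems 1 and 2

Here we take $s_0=\frac12$, so all constants are universal.

**Lemma 4.** $\lambda_{\min}(\bar{\mathcal K})\ge S^{-C}$.

*Proof.* The gradient in $W^1$ is $(\partial\mathcal F/\partial z^1)x^\top$. Both $\partial\mathcal F/\partial z^1$ and the gradients in the other layers are square-integrable functions of $z^1=W^1x$ and of $W^2,\dots,W^{L+1}$. Expanding them in Hermite polynomials of $z^1$ gives

$$\bar{\mathcal K}(x,x')=\kappa(\langle x,x'\rangle),\qquad \kappa(t)=\sum_{k\ge0}c_kt^k,\qquad c_k\ge0.$$

The function $\kappa$ does not depend on $d$. Also $1=\mathbb E\|u^L\|^2\le\kappa(1)\le P^C$ by Lemma 1.

Let $x,x'$ be unit vectors at angle $\vartheta\le\pi/2$. The event $z_i^1(x)>0>z_i^1(x')$ has probability $\vartheta/(2\pi)$. On this event, the gradient in row $i$ of $W^1$ vanishes at $x'$. At $x$ it has squared norm $\frac2n(\partial\mathcal F/\partial u^1_i)^2$.

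Condition on $W^1$ and apply (2) to the remaining layers, whose input $u^1$ is nonzero. Their gates may be replaced by independent fair bits, so $\mathbb E[(\partial\mathcal F/\partial u_i^1)^2\mid W^1]=1$. Summing over $i$,

$$\kappa(1)-\kappa(\cos\vartheta)=\tfrac12\mathbb E\|\nabla\mathcal F(x)-\nabla\mathcal F(x')\|^2\ge\frac\vartheta{2\pi}.$$

Let $k_0=\lceil\log(2N)/\delta\rceil$. Since $1-\cos^k\vartheta\le\min(1,k\vartheta^2/2)$, the left side is at most $\kappa(1)k_0\vartheta^2/2+\sum_{k\ge k_0}c_k$. Taking $\vartheta=1/(2\pi\kappa(1)k_0)$ gives

$$\sum_{k\ge k_0}c_k\ge\frac1{8\pi^2\kappa(1)k_0}.$$

Every matrix $(\langle x_a,x_b\rangle^k)_{a,b}$ is positive semidefinite. For $k\ge k_0$ its least eigenvalue is at least $\frac12$, by Gershgorin's theorem. Hence $\lambda_{\min}(\bar{\mathcal K})\ge1/(16\pi^2\kappa(1)k_0)\ge S^{-C}$. ∎

**Choice of moment.** By Lemma 2, $|\Lambda(1+v)-vh_n|\le C_2v^2/n$ for $|v|\le\frac12$. Put $v=\min\{\frac12,\Delta/(2C_2\tau)\}$. Take $s=1+v$ if $m\ge m_c$, and $s=1-v$ if $m\le m_c$. In both cases,

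$$m^{1-s}e^{L\Lambda(s)}\le e^{-v\Delta+C_2\tau v^2}\le e^{-v\Delta/2}\le\xi:=\eta^{c_*} \tag{9}$$

for a universal $c_*>0$. In both proofs we may assume $\xi\le S^{-C'}$ for a large universal $C'$. Otherwise the probability bounds are vacuous once $C$ is large enough.

**Proof of Theorem 1.** Set $\varepsilon=\xi^{1/9}\le\varepsilon_0$. Consider the following conditions at initialization, for all $a,b\in\{0,\dots,N\}$:

1. $|\mathcal K_0^e(x_a,x_b)-\bar{\mathcal K}(x_a,x_b)|\le\varepsilon$.
2. $\max_jG_a(\theta_j)\le\varepsilon^2\sqrt m$.
3. $\frac1m\sum_j\omega_\varepsilon(\theta_j)^2\le\varepsilon^{1/2}$ at the input $x_a$.
4. $\|r(0)\|\le\varepsilon^{-1/2}$.

Independent centered variables satisfy $\mathbb E|\sum Y_j|^s\le2\sum\mathbb E|Y_j|^s$ for $1\le s\le2$ [22]. With Cauchy–Schwarz, Lemma 1 and (9), this bounds the $s$-th moment of the difference in condition 1 by $P^C\xi$. So condition 1 fails with probability at most $S^C\xi\varepsilon^{-2}$.

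By (8), (9) and a union bound, condition 2 fails with probability at most $S^C\xi\varepsilon^{-8}$. By Lemma 1 at exponent $1$, condition 3 fails with probability at most $S^C\varepsilon^{1/2}$. Condition 4 fails with probability at most $(N+\|y\|^2)\varepsilon$. All four conditions therefore hold with probability at least $1-S^C\varepsilon^{1/2}$. Assume that they do.

Take any gradient flow, and choose $g_{j,0}(t)\in\partial\mathcal F(x_0,\theta_j(t))$ arbitrarily. Let $t_*$ be the first time at which some member has moved by $\varepsilon$ in the sup norm.

For $t<t_*$, condition 3 shows that each vector $m^{-1/2}(g_{j,a}(t))_{j\le m}$ is within $\varepsilon^{1/4}$ of its initial value. By condition 1, that initial value has norm at most $S^C$. Hence

$$\|\mathcal K_t^e-\bar{\mathcal K}\|+\|\mathcal K^e_t(x_0,X)-\bar{\mathcal K}(x_0,X)\|\le S^C\varepsilon^{1/4}\le\lambda/2, \tag{10}$$

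where the last step uses Lemma 4. By (1), $\|r(t)\|\le e^{-\lambda t/2}\|r(0)\|$ for $t<t_*$. Conditions 2 and 4 now bound the length of each member's path:

$$\int_0^{t_*}\|\dot\theta_j\|\,dt\le\sqrt N\,\varepsilon^2\cdot\frac{2\varepsilon^{-1/2}}\lambda\le\frac\varepsilon2 .$$

Thus $t_*=\infty$, the flow converges, and the kernel and residual bounds hold for all time.

Finally, by the chain rule, (10) and Lemma 4,

$$\Big|\frac d{dt}\Big(\mathcal F^e(x_0,\Theta_t)-\bar{\mathcal K}(x_0,X)\bar{\mathcal K}^{-1}r(t)\Big)\Big|\le S^C\varepsilon^{1/4}\|r(t)\|$$

for almost every $t$. Integrating over $[0,\infty)$ proves the bound on the prediction. ∎

**Proof of Theorem 2.** Let $\Gamma^2=\frac1m\sum_{a=1}^N\sum_jG_a(\theta_j(0))^2$. By (1), $\|r(t)\|$ is nonincreasing. As long as $\|\Theta_t-\Theta_0\|<\varepsilon_0$, we have $\|\mathcal K^e_t\|\le\Gamma^2$ and $\|\dot\Theta\|\le\Gamma\|r(0)\|$. Consequently,

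$$t\,\|r(0)\|\,\Gamma<\varepsilon_0\quad\Longrightarrow\quad\|\mathcal K_t^e\|\le\Gamma^2\ \text{ and }\ \|r(t)-r(0)\|\le\Gamma. \tag{11}$$

For $s\le1$, the function $z\mapsto z^s$ is subadditive. Whatever the joint law of the members, (8) therefore gives

$$\mathbb E\Gamma^{2s}\le NP^Cm^{1-s}e^{L\Lambda(s)}. \tag{12}$$

By (9) and Markov's inequality, $\Gamma\le\xi^{1/4}$ with probability at least $1-S^C\xi^{1/2}$. Since $\xi^{1/8}<\varepsilon_0$, implication (11) then applies whenever $t\|r(0)\|\le\xi^{-1/8}$. ∎

## D Proof of Theorem 3

Take $s_0=s/2$. Constants may now depend on $s$ and $y$, and $P^C=e^{o(\tau)}$. Statements (11) and (12) remain valid with this $s_0$.

Write $K=\mathcal K(x,x)$ and $\Pi=\|u^L\|^2\le K$. Then $\Pi$ is a product of $L$ independent copies of $Z$. For $s'\in[s_0,1]$, under the law tilted by $\Pi^{s'}$, the variable $\log\Pi$ has mean $L\Lambda'(s')$ and variance at most $C\tau$. Apply Chebyshev's inequality and undo the tilt to get

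$$\Pr\big(\log\Pi\ge L\Lambda'(s')-C\sqrt\tau\big)\ge\tfrac12\exp\big(-L\gamma(s')-C\sqrt\tau\big). \tag{13}$$

### D.1 The stable limit

Lemma 1 and (13) determine the relevant tail of $K$ only up to factors $e^{o(\tau)}$. To obtain a limit law, we show that a smoothed logarithmic tail cannot bend quickly.

**Step 1: a representation by $2nL+1$ Gaussians.** Put $e_0=x$, $g_l=W^le_{l-1}$ and $e_l=\phi(g_l)/\|\phi(g_l)\|$. If $\phi(g_l)=0$, let $e_l$ be a fixed unit vector. By Gaussian conditioning we may write

$$W^l=g_le_{l-1}^\top+\widetilde W^l(I-e_{l-1}e_{l-1}^\top),$$

where all the $g_l$ and $\widetilde W^l$ are independent and standard Gaussian.

Let $D_l=\operatorname{diag}(\mathbf 1\{g_l>0\})$. Define the backward vectors by $p^{L+1}=1$ and $p^{l-1}=\sqrt{2/n}\,D_{l-1}(W^l)^\top p^l$. Almost surely,

$$K=\sum_{l=1}^{L+1}\|p^l\|^2\prod_{i<l}\tfrac2n\|\phi(g_i)\|^2 .$$

Both sides vanish if a layer is dead.

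The vector $p^l$ depends only on the $g_i$ and on $\widetilde W^i$ for $i>l$. Working backwards, we can therefore write $(\widetilde W^l)^\top p^l=\|p^l\|g_l'$, with fresh independent standard Gaussians $g_l'\in\mathbb R^n$ for $2\le l\le L+1$. Then

$$p^{l-1}=\sqrt{2/n}\,D_{l-1}\big(\langle g_l,p^l\rangle e_{l-1}+\|p^l\|(I-e_{l-1}e_{l-1}^\top)g'_l\big).$$

So $K$ is a function of the standard Gaussian vector $\zeta=(g,g')$, which has dimension $k=2nL+1$. Each $p^l$ is positively homogeneous of degree $L+1-l$ in $\zeta$. Hence $K$ is positively homogeneous of degree $2L$.

**Step 2: a curvature bound.** Let $\psi(v)=\mathbb E[1-\exp(-e^vK)]$ and $f=\log\psi$. Since $0\le ze^{-z}\le1-e^{-z}$ for $z\ge0$, we have $0\le f'\le1$. Let $\mathbb E_v$ denote expectation under the law of $\zeta$ tilted by $1-\exp(-e^vK)$.

Multiplying $K$ by $e^w$ is the same as multiplying $\zeta$ by $e^{w/(2L)}$. The Gaussian density ratio gives

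$$\frac{\psi(v+w)}{\psi(v)}=\mathbb E_v\exp\Big(-\frac{kw}{2L}+\frac{\|\zeta\|^2}2(1-e^{-w/L})\Big).$$

Differentiating at $w=0$ gives $f'(v)=(\mathbb E_v\|\zeta\|^2-k)/(2L)$. Thus $\mathbb E_v\|\zeta\|^2\le k+2L\le5nL$. Apply Jensen's inequality, and use $1-e^{-z}\ge z-z^2$ for $|z|\le1$. This gives

$$f(v+w)\ge f(v)+wf'(v)-\frac{5w^2}{2\tau},\qquad|w|\le L. \tag{14}$$

**Step 3: the slope.** Put $v_0=-L\Lambda'(s)$. From $1-e^{-z}\le z^s$ and Lemma 1,

$$f(v)\le-L\gamma(s)+s(v-v_0)+C\log P\quad\text{for all }v.$$

From (13) and $K\ge\Pi$, we get $f(v_0)\ge-L\gamma(s)-o(\tau)$. Since $f$ is $1$-Lipschitz, $f(v)=-L\gamma(s)+o(\tau)$ along every sequence $v=v_0+o(\tau)$.

Along such a sequence the upper bound becomes $f(v+w)\le f(v)+sw+o(\tau)$. Compare it with (14) at $w=\pm\epsilon\tau$, for fixed $\epsilon\in(0,1)$. This gives $|f'(v)-s|\le\frac52\epsilon+o(1)$. Hence $f'\to s$ uniformly on any interval of length $o(\tau)$ around $v_0$.

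Because $f(v_0)=-\log m+o(\tau)$ and $s>0$, there is $v_*=v_0+o(\tau)$ with $m\psi(v_*)=1$. For each $z>0$ we then have $m\psi(v_*+\log z)\to z^s$.

Set $A=e^{-v_*}/m=\exp(-L\beta(s)+o(\tau))$. The members are independent, and $m\to\infty$ by Lemma 2. Therefore

$$\mathbb E\exp\big(-z\,\mathcal K_0^e(x,x)/A\big)=\big(1-\psi(v_*+\log z)\big)^m\to e^{-z^s}.$$

This proves (a).

### D.2 The stalling time

**Lower bound.** We have $(1-s)\gamma(s)+\Lambda(s)=-s\beta(s)$. By (12) and Markov's inequality, with probability tending to one,

$$\Gamma\le\exp\big(-\tfrac12L\beta(s)+o(\tau)\big).$$

The right side tends to zero by Lemma 2. Given the hidden layers, $\mathcal F^e(x,\Theta_0)$ is a centered Gaussian with variance $\frac1m\sum_j\Pi_j\le\Gamma^2$. Hence $r(0)\to-y$ in probability. By (11), with probability tending to one,

$$T\ge\frac{\varepsilon_0}{\Gamma|r(0)|}\ge\exp\big(\tfrac12L\beta(s)-o(\tau)\big).$$

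**Upper bound.** By symmetry assume $y>0$. Fix $s'\in(s/2,s)$. By Lemma 2, $\log m-L\gamma(s')$ is eventually at least a positive multiple of $\tau$.

A member's initial output is $\sqrt\Pi$ times an independent standard Gaussian. Write $Y_j(t)=\mathcal F(x,\theta_j(t))/\sqrt m$. By (13) and independence, with probability tending to one some member $j$ satisfies

$$Y_j(0)\ge m^{-1/2}e^{\frac12L\Lambda'(s')-C\sqrt\tau}\ge\exp\big(-\tfrac12L\beta(s)-C(s-s')\tau-o(\tau)\big). \tag{15}$$

The second inequality uses $\Lambda''\le C/n$. In particular, $Y_j(0)\ge e^{-CL}$. Since $\log m\le CP$, a chi-square tail bound also gives $\max_i\|\theta_i(0)\|^2\le CP$ with probability tending to one.

Put $R=-r$. We may assume $R(0)\in[y/2,2y]$, so that $R\ge y/4$ on $[0,T)$. On this interval every member satisfies $\dot Y_i=R\|g_{i,1}\|^2/m\ge0$. The total increase of the $Y_i$ is at most $R(0)/2$, so $Y_j(t)\le Y_j(0)+y$.

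Euler's identity $\langle g,\theta\rangle=(L+1)\mathcal F(\theta)$ holds at regular points, and hence for every $g\in\partial\mathcal F(\theta)$. It gives

$$\dot Y_j\ge\frac{R(L+1)^2Y_j^2}{\|\theta_j\|^2},\qquad\frac d{dt}\|\theta_j\|^2=2R(L+1)Y_j .$$

It follows that $Y_j/\|\theta_j\|^{L+1}$ is nondecreasing. Therefore, on $[0,T)$,

$$\|\theta_j(t)\|^2\le\|\theta_j(0)\|^2\big(1+y/Y_j(0)\big)^{2/(L+1)}\le CP .$$

Thus $\frac d{dt}(1/Y_j)\le-c/P$ on $[0,T)$, which forces $T\le CP/Y_j(0)$. Insert (15) and let $s'\uparrow s$. All the events used depend only on the initialization, so both bounds hold simultaneously for every gradient flow. This proves (b). ∎
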